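# Pathwidth, Ladders and a Hardest Ontology: The Parameterised Complexity of Tree-Like Queries in OWL 2 QL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in terms of parameterised complexity, how much harder an OWL 2 QL ontology makes the evaluation of tree-like conjunctive queries (CQs). Answering tree-shaped ontology-mediated queries (OMQs) was known to be W[1]-hard in the number of leaves and W[2]-hard in the ontology depth, and it was open whether these bounds are tight. We show that each problem is equivalent, under fpt-reductions, to evaluating CQs without an ontology, parameterised by a graph width. The number of leaves corresponds to pathwidth, which gives XNLP-completeness under these reductions. The depth corresponds to 2-treedepth, the width that is bounded exactly when a ladder is excluded as a minor. So neither known bound is tight unless the W-hierarchy collapses. For CQs of treewidth 2, the depth already corresponds to treewidth, which gives XALP-completeness. Tree-shaped OMQs of depth $d$ can be answered in time $n^{O(d)}$ and polynomial space, whereas the same for treewidth 2 would refute the slice-wise polynomial space conjecture. We also construct a hardest ontology: every OMQ with a connected CQ, together with its data, reduces in polynomial time to a subdivision of that CQ over one fixed ontology and one data atom.

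## 1 Introduction

In ontology-based data access, a user poses a conjunctive query (CQ) $q(\boldsymbol x)$ in the vocabulary of an ontology $\mathcal T$. The system returns the tuples $\boldsymbol a$ for which $q(\boldsymbol a)$ follows from $\mathcal T$ and the data $\mathcal A$. The pair $(\mathcal T,q)$ is an ontology-mediated query (OMQ). The standard language for $\mathcal T$ is OWL 2 QL, which is based on DL-Lite [8].

Without an ontology, CQs of bounded treewidth can be evaluated in polynomial time [10]. With one, even tree-shaped CQs are NP-hard [19]. Tractability returns if one bounds either the depth $d$ of the ontology or the number $\ell$ of leaves of a tree-shaped CQ [3, 4]. Bienvenu, Kikot, Kontchakov, Podolskii, Ryzhikov and Zakharyaschev [2] gave datalog rewritings for these cases, which are evaluated in time $n^{O(d)}$ and $n^{O(\ell)}$. They proved that answering tree-shaped OMQs is W[2]-hard in $d$ and W[1]-hard in $\ell$, the latter even for a fixed ontology, and asked whether these bounds are tight. To our knowledge, they have not been improved. Other parameterised analyses take the size of the CQ or of the OMQ as the parameter [1, 18].

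Our main result identifies the overhead caused by the ontology: it turns a tree-shaped CQ into a CQ of larger width, and each parameter has its own kind of width. Let $\eta$ be the largest number of branching variables on a path in a tree-shaped CQ.

**Theorem 1.** *In each row of the table, OMQ answering is equivalent under fpt-reductions to evaluating Boolean CQs with unary and binary predicates and no ontology, with the parameters shown.*

| | CQs in the OMQs | parameter | parameter without ontology | complete under fpt-reductions for |
|---|---|---|---|---|
| (a) | tree-shaped | $d+\ell$ | number of variables | W[1] |
| (b) | tree-shaped | $d+\eta$ | treedepth | XSLP |
| (c) | tree-shaped | $\ell$ | pathwidth | XNLP |
| (d) | tree-shaped | $d$ | 2-treedepth | $\mathrm{XALP}_{\rm pd}$ |
| (e) | treewidth $\le t$, for fixed $t\ge2$ | $d$ | treewidth | XALP |

*The upper bounds allow arbitrary data and answer variables and, in (c), ontologies of any depth. The lower bounds hold for Boolean CQs, ontologies of finite depth and the data $\{A(a)\}$. That of (c) also holds for one fixed ontology of infinite depth.*

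The classes XSLP, XNLP and XALP come from [5, 6, 7, 12]. The class $\mathrm{XALP}_{\rm pd}$ is introduced here: it is XALP with the large work tape restricted to a pushdown.

Rows (c) and (d) answer the question of [2]. Both problems are hard for every level of the W-hierarchy. Rows (d) and (e) reveal a boundary that combined complexity does not show, as both cases are LOGCFL-complete for every fixed depth [4]. We prove that tree-shaped OMQs can be answered in time $n^{O(d)}$ and polynomial space simultaneously. Under a conjecture of Pilipczuk and Wrochna [20], this is impossible for treewidth 2.

Our second result concerns fixed ontologies. Three different ontologies are constructed in [2] for three lower bounds. We show that a single ontology is as hard as all ontologies and data instances together, for every shape of connected CQ up to subdivision (Theorem 2).

The main technical step is the upper bound in (d). A match of a tree-shaped CQ behaves like a run of a pushdown automaton on the tree. Its pattern of pushes and pops depends on the match, whereas the target CQ has to be written down in advance. We construct a tree of size $n^4$ with one fixed pattern that simulates all patterns, using a stack of height $O(d^4)$ (Theorem 13).

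Section 2 fixes the notation, and Section 3 constructs the hardest ontology. Sections 4 and 5 prove the two directions of the equivalences. Section 6 derives the consequences for time and space and defines $\mathrm{XALP}_{\rm pd}$.

## 2 Preliminaries

An *ontology* $\mathcal T$ is a finite set of universally closed axioms $\tau(x)\to\tau'(x)$, $\varrho(x,y)\to\varrho'(x,y)$ and $\varrho(x,x)$. Here a *role* $\varrho$ is a binary predicate $P$ or its inverse $P^-$, and $\tau(x)$ is $\top$, $A(x)$ or $\exists y\,\varrho(x,y)$. Following [2], we leave out the universal role and axioms with $\bot$; the latter only add a polynomial-time consistency test. Axioms with nested $\exists$ and $\land$ on the right are abbreviations, expanded by using a fresh role for each quantifier [3]. A *data instance* $\mathcal A$ is a finite set of unary and binary ground atoms.

We use the canonical model $\mathcal C$ of $(\mathcal T,\mathcal A)$ from [2, Section 2]. For a constant $a$ and roles $\varrho,\varrho'$ that $\mathcal T$ does not force to be reflexive, write

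- $a\lhd\varrho$ if $\mathcal T,\mathcal A\models\exists y\,\varrho(a,y)$;
- $\varrho'\lhd\varrho$ if $\mathcal T\models\exists x\,\varrho'(x,y)\to\exists z\,\varrho(y,z)$ and $\mathcal T\not\models\varrho'(x,y)\to\varrho(y,x)$.

The domain $\Delta$ of $\mathcal C$ consists of the words $a\varrho_1\dots\varrho_k$ with $k\ge0$ and $a\lhd\varrho_1\lhd\dots\lhd\varrho_k$. The *depth* of $\mathcal T$ is the supremum of the lengths of $\lhd$-chains of roles. We need two standard facts.

**(C1)** $\mathcal T,\mathcal A\models q(\boldsymbol a)$ iff there is a *match*, that is, a homomorphism from $q$ to $\mathcal C$ sending the answer variables to $\boldsymbol a$. The same holds with the chase in place of $\mathcal C$.

**(C2)** Binary atoms hold in $\mathcal C$ only on pairs of constants and on pairs of the forms $(w,w)$, $(w,w\varrho)$ and $(w\varrho,w)$. Whether an atom holds depends only on the last letters of its arguments and on the form of the pair. This, and the relation $\lhd$, can be decided in polynomial time.

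The shape of a CQ is that of its Gaifman graph. Components can be treated separately, and those with one variable take polynomial time. So we assume that the CQs in OMQs are connected and have at least two variables. The size of the input is denoted by $n$.

Evaluating Boolean CQs with unary and binary predicates is the binary constraint satisfaction problem (CSP). For a graph parameter $p$, we consider the following problem.

> **Instance:** a binary CSP with constraint graph $G$, a number $k$, and a decomposition witnessing $p(G)\le k$.
> **Parameter:** $k$.
> **Problem:** decide whether the CSP is satisfiable.

It is W[1]-complete for the number of variables [13], XSLP-complete for treedepth [7], XNLP-complete for pathwidth [6] and XALP-complete for treewidth [5]. In the last three cases, it is W[$i$]-hard for all $i$.

We call a problem *complete under fpt-reductions* for a class if it is equivalent, under many-one fpt-reductions, to a complete problem of the class. This convention matters in row (c): the case $\ell=2$ is LOGCFL-hard [2], so membership in XNLP itself would give NL = LOGCFL.

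A *block* of a graph is a maximal connected subgraph with no cut vertex of its own. The *2-treedepth* $\mathrm{td}_2$ is 0 for the empty graph. For a graph $B$ that is a block, it is $1+\min_v\mathrm{td}_2(B-v)$. For any other graph, it is the maximum over the blocks. A witnessing decomposition specifies the vertex deleted from each block in this recursion. Forests have $\mathrm{td}_2\le2$, and adding a vertex increases $\mathrm{td}_2$ by at most 1. A class of graphs has bounded 2-treedepth iff it excludes some *ladder*, a $2\times k$ grid, as a minor [16].

## 3 A Hardest Ontology

**Theorem 2.** *There is an ontology $\mathcal T_\star$ with the following property. Given an OMQ $(\mathcal T,q)$ with connected $q$, a data instance $\mathcal A$ and a tuple $\boldsymbol a$, one can construct in polynomial time a Boolean CQ $q'$ whose Gaifman graph is a subdivision of that of $q$ and such that*
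$$\mathcal T,\mathcal A\models q(\boldsymbol a)\quad\text{iff}\quad\mathcal T_\star,\{A(a)\}\models q'.$$

Thus, on any class of connected graphs closed under subdivision, the combined complexity of OMQ answering equals the query complexity for $\mathcal T_\star$, up to polynomial-time reductions. The proof goes through an intermediate problem, which we use throughout.

### 3.1 Stack networks

A *network* $\mathcal N$ over an alphabet $\Gamma$ is a connected graph with at least one edge, in which each edge is oriented and labelled by a finite set of *rules* $\alpha\to\beta$ with $\alpha,\beta\in\Gamma^*$. A *solution* assigns a word $h(x)\in\Gamma^*$ to each vertex so that, for every edge $e=(x,y)$,
$$h(x)=u_e\alpha\quad\text{and}\quad h(y)=u_e\beta,\qquad\text{for some word $u_e$ and some rule $\alpha\to\beta$ of $e$.}\tag{1}$$
Its *height* is $\max_x|h(x)|$. Reversing an edge together with its rules does not change the solutions. A solution is *grounded* if some $u_e$ can be taken empty.

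**Lemma 3.** *A solvable network has a grounded solution, and grounded solutions have height at most $|\mathcal N|$.*

*Proof.* Let $u$ be a shortest word among the $u_e$. For adjacent edges, $u_e$ and $u_{e'}$ are prefixes of one word. By connectivity, $u$ is a prefix of every $u_e$, and removing it from all words gives a grounded solution. In a grounded solution, one word is a side of a rule, and each edge changes the length by at most the size of one of its rules. ∎

**Lemma 4.** *Given $(\mathcal T,q)$, $\mathcal A$ and $\boldsymbol a$, one can construct in polynomial time a network on the Gaifman graph of $q$ that is solvable iff $\mathcal T,\mathcal A\models q(\boldsymbol a)$. If it is solvable and $\mathcal T$ has depth $d$, then it has a solution of height at most $d+1$.*

*Proof.* Let $\Gamma$ consist of the letters occurring in $\Delta$. The *candidate* rules are
$$a\to b,\qquad\varrho\to\varrho,\qquad\gamma\to\gamma\varrho,\qquad\gamma\varrho\to\gamma,$$
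for constants $a,b$, roles $\varrho\in\Gamma$, and letters $\gamma\in\Gamma$ with $\gamma\lhd\varrho$. For each candidate $\alpha\to\beta$, there is a word $u$ with $u\alpha\in\Delta$. Moreover, for all $u$, we have $u\alpha\in\Delta$ iff $u\beta\in\Delta$.

Put $\alpha\to\beta$ on the edge $(x,y)$ if, for $u\alpha\in\Delta$, the map $x\mapsto u\alpha$, $y\mapsto u\beta$ satisfies all atoms of $q$ with variables among $x,y$ and treats answer variables correctly. By (C2), this does not depend on $u$. Every match is then a solution, of height at most $d+1$.

Conversely, let $h$ be a grounded solution. Some $h(x)$ is a side of a rule, so $u\,h(x)\in\Delta$ for some $u$. The map $y\mapsto u\,h(y)$ is a solution. By connectivity, all its values are in $\Delta$, so it is a match. ∎

### 3.2 From networks to OMQs

For an alphabet $\Gamma$ and a number $m$, let $\mathcal T^m_\Gamma$ consist of the following axioms, where $0\le i\le m$ and $M_0=A$:
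$$\begin{aligned}
M_i(x)&\to\exists y\,\bigl(P_\gamma(x,y)\land\exists z\,(N(y,z)\land M_{i+1}(z))\bigr),&&\text{for }\gamma\in\Gamma,\ i<m,\\
M_i(x)&\to\exists y\,\bigl(B(x,y)\land I(y,x)\land W(y)\bigr),\\
M_i(x)&\to\exists y\,\bigl(O(x,y)\land E(y,x)\land W(y)\bigr),\\
W(x)&\to\exists y\ \textstyle\bigwedge_S\bigl(S(x,y)\land S(y,x)\bigr),&&S\text{ ranging over }I,O,N\text{ and the }P_\gamma.
\end{aligned}$$
Its depth is $2m+2$. The ontology $\mathcal T^\infty_\Gamma$ has the same axioms with every $M_i$ replaced by $A$. We set $\mathcal T_\star=\mathcal T^\infty_{\{0,1\}}$.

The last three axioms let a path in a CQ choose among alternatives. This adapts the blocks of Greibach's hardest context-free language [15], which are used for linear CQs in [2].

**Lemma 5.** *Given a network $\mathcal N$ over $\Gamma$, one can construct in polynomial time a Boolean CQ $q_{\mathcal N}$ on a subdivision of $\mathcal N$ such that, for all $m\le\infty$, we have $\mathcal T^m_\Gamma,\{A(a)\}\models q_{\mathcal N}$ iff $\mathcal N$ has a solution of height at most $m$.*

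*Proof.* The chase has a *main point* for each word $w\in\Gamma^*$ of length at most $m$. A path labelled $P_\gamma N$ leads from $w$ to $w\gamma$. Each main point also has a left *room* $\{l_w,l'_w\}$ and a right room $\{r_w,r'_w\}$, attached by
$$B(w,l_w),\qquad I(l_w,w),\qquad O(w,r_w),\qquad E(r_w,w).$$
The predicates $I$, $O$, $N$ and $P_\gamma$ hold in both directions between the two points of a room. There are no other binary atoms with these predicates.

For a rule $\rho=(\gamma_1\dots\gamma_i\to\delta_1\dots\delta_j)$, put
$$\hat\rho=N^-P^-_{\gamma_i}\cdots N^-P^-_{\gamma_1}\;P_{\delta_1}N\cdots P_{\delta_j}N.$$
Starting at a main point, this sequence of roles can only be followed by applying $\rho$. Replace each edge $(x,y)$ with rules $\rho_1,\dots,\rho_s$ by a path of atoms from $x$ to $y$ labelled
$$B\ (I\hat\rho_1O)\cdots(I\hat\rho_sO)\ E.$$

Consider a walk in the chase with these labels. It starts at a main point $w$ and enters its left room. Since it ends with $E$, it has to leave that room, which is only possible with the letter $I$ of some group $(I\hat\rho_kO)$. It then applies $\rho_k$, reaches a main point $w'$, and enters the right room of $w'$. Only the final $E$ leaves that room, so the walk ends at $w'$.

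Conversely, every application of a rule $\rho_k$ gives such a walk. The other groups have even length, so they can be followed back and forth inside the rooms. Hence the path expresses exactly (1) on main points. ∎

*Proof of Theorem 2.* Take the network of Lemma 4 and encode its letters by binary words of one common length. Solutions of the original network give solutions of the encoded one. Conversely, in a grounded solution of the encoded network, some vertex holds a concatenation of code words. This property propagates along edges, so the solution can be decoded. Now apply Lemma 5 with $m=\infty$. ∎

## 4 Lower Bounds

**Theorem 6.** *Given a CSP with parameter $k$, one can construct in polynomial time a network $\mathcal N$ and a number $m$ such that $\mathcal N$ has a solution of height at most $m$ if the CSP is satisfiable, and no solution otherwise. Depending on the parameter, we have the following.*

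- *(a) Number of variables: $\mathcal N$ is a tree with at most $k^2$ leaves, and $m=k$.*
- *(b) Treedepth: $\mathcal N$ is a tree with $\eta\le2k+1$, and $m=k$.*
- *(c) Pathwidth: $\mathcal N$ is a tree with at most $k+3$ leaves, and $m$ is linear in the size of the CSP.*
- *(d) 2-treedepth: $\mathcal N$ is a tree, and $m=k$.*
- *(e) Treewidth: $\mathcal N$ has treewidth at most 2, and $m=k+2$.*

We may assume that the CSP has a constraint, that all constraints are binary with at most one per pair of variables, and that no variable is isolated. The alphabet is the domain $D$ of the CSP. As in [2, 19], one vertex guesses a word and paths attached to it check the word. We use three kinds of edges:
$$\textit{drop}=\{ab\to a\mid a,b\in D\},\qquad\textit{skip}=\{ab\to b\mid a,b\in D\},\qquad\textit{test}_R=\{ab\to ab\mid(a,b)\in R\}.$$
A *condition* $(i,j,R)$ on a word $a_1\dots a_s$, where $i<j$, says that $(a_i,a_j)\in R$. Two conditions *overlap* if their open intervals $(i,j)$ intersect.

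**Lemma 7.** *For every set of pairwise non-overlapping conditions, there is a path of length $O(s)$, called a probe, with the following property. A value $ua_1\dots a_s$ at its first vertex extends to a solution iff all the conditions hold, and the extension contains no longer word.*

*Proof.* Treat the conditions from right to left. For $(i,j,R)$, drop until $a_j$ is last, skip until $a_i$ immediately precedes it, test $R$, and drop once more. This leaves $ua_1\dots a_i$, which contains all positions of the remaining conditions. ∎

**Example 8.** For the triangle $R(x_1,x_2)\land R(x_2,x_3)\land R(x_1,x_3)$, let a vertex hold $a_1a_2a_3$. The path $\textit{test}_R,\textit{drop},\textit{test}_R$ checks the first two atoms, and the path $\textit{skip},\textit{test}_R$ checks the third. The cycle has thus been replaced by a tree.

A *stack decomposition* of a graph $G$ is a tree decomposition whose bags are ordered as repetition-free words. One bag must be empty, and adjacent bags must have the form $\omega\alpha$, $\omega\beta$ with $|\alpha|,|\beta|\le2$. We turn it into a network by giving such an edge the rules $\nu(\alpha)\to\nu(\beta)$, for all assignments $\nu$ of values in $D$ to the variables of $\alpha\beta$.

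**Lemma 9.** *The solutions of this network are the maps sending each bag $\omega$ to $u\,\nu(\omega)$, for a word $u$ and an assignment $\nu\colon V(G)\to D$.*

*Proof.* These maps are clearly solutions. Given any solution, let $u$ be the word at an empty bag. By induction along the tree, the word at a bag $\omega$ is $u$ followed by $|\omega|$ letters, which we read as values for the variables of $\omega$. Adjacent bags agree on their common variables. Since the bags containing a variable are connected, these values define one assignment $\nu$. ∎

**Lemma 10.** *From a witness for $\mathrm{td}_2(G)\le k$, one can construct in polynomial time a stack decomposition of $G$ with bags of length at most $k$.*

*Proof.* We follow the recursion defining $\mathrm{td}_2$. The empty graph gets one empty bag. For a block $B$ with deleted vertex $v$, decompose $B-v$, put $v$ in front of every bag, and attach an empty bag to a bag $v$.

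For any other graph, first decompose its blocks. For each block and each cut vertex $c$ in it, choose a bag of that block containing $c$. Attach to it a path of bags that deletes the letters after $c$, and then those before $c$, both from right to left. The steps have the forms $\omega z,\omega$ and $\omega zc,\omega c$, and the path ends in the bag $c$. Join the ends of all paths for $c$ to one new bag $c$. Blocks and cut vertices form a forest, so this decomposes each component. Join the components through empty bags.

At each level of the recursion the blocks are edge-disjoint, so the total size is polynomial. ∎

*Proof of Theorem 6.* For (a), (b) and (d), take a stack decomposition and, for each constraint, attach a probe to a bag containing its two variables. In (a), the bags are the prefixes of a list of all variables. In (b), they are the empty word and the paths from a root to a vertex of the elimination forest. In (d), they are given by Lemma 10. Correctness follows from Lemmas 7 and 9.

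For (c), assign each constraint to a bag of the path decomposition containing its variables, and order the constraints accordingly. Writing down the two variables of each constraint gives a sequence $x_1\dots x_m$ with repetitions. Take the stack decomposition whose bags are the prefixes of the list of positions $1,\dots,m$. At the full bag, we have to check the constraints, on the positions $(2j-1,2j)$, and the equalities between consecutive occurrences of each variable.

The constraints do not overlap and need one probe. Call the interval from the first to the last occurrence of a variable its *span*. If a position lies in the span of $x$, then $x$ belongs to the bag assigned to that position. So each position lies in at most $k+1$ spans, and the spans can be coloured with $k+1$ colours so that those of one colour are disjoint. One probe per colour checks the equalities. Counting the empty bag, there are at most $k+3$ leaves.

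For (e), take a tree decomposition with at least two nodes. Add one dummy variable to all bags, pad them to size $m=k+2$ with fresh dummies, and order them. Each bag becomes a vertex of $\mathcal N$. A path of $m-i$ drops followed by $i-1$ skips requires a word of the form $ua_1\dots a_m$ and turns it into $ua_i$.

For each variable shared by two adjacent bags, attach to both bags such a path selecting that variable, and join the two ends by an edge with the rules $a\to a$, $a\in D$. In any solution, the last $m$ letters at the bags then define one assignment. Every assignment arises from a solution of height $m$. Add a probe for each constraint. The resulting graph is a tree with edges replaced by parallel paths and with pendant paths added, so its treewidth is at most 2. ∎

Subdivision preserves treewidth and, for trees, $\ell$ and $\eta$. Hence Theorem 6 and Lemma 5 give the reductions from CSP in Theorem 1. The fixed ontology in row (c) is provided by Theorem 2.

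## 5 Upper Bounds

**Theorem 11.** *Given a network $\mathcal N$ and $m\ge1$, one can construct a CSP that is satisfiable if $\mathcal N$ has a solution of height at most $m$, and unsatisfiable if $\mathcal N$ has no solution. Each of the following can be achieved, with witnessing decompositions.*

- *(i) If $\mathcal N$ is a tree with $\ell$ leaves, the CSP has fewer than $4m\ell$ variables, treedepth at most $m(2\eta+3)$ and pathwidth below $8\ell$.*
- *(ii) If $\mathcal N$ has treewidth at most $t$, for fixed $t\ge2$, the CSP has treewidth below $m(t+1)$.*
- *(iii) If $\mathcal N$ is a tree, the CSP has 2-treedepth at most $m^2(m+1)^2+2$.*

*The time is polynomial in $|\mathcal N|$ and $m$ for (i) and (ii), and $m^{O(m)}|\mathcal N|^{O(1)}$ for (iii).*

With Lemma 4, this gives the reductions to CSP in Theorem 1. We take $m=d+1$, except in row (c), where $m=|\mathcal N|$ suffices by Lemma 3. Below, words are padded to length $m$ with a blank $\square$.

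### 5.1 Number of leaves and treewidth

The following is a form of the classical regularity of prefix rewriting; see [9].

**Lemma 12.** *For a network that is a path from $x$ to $y$, one can construct in polynomial time a nondeterministic finite automaton with the following property. Reading two padded words $w,w'$ in parallel, it accepts iff there is a solution with $h(x)=w$ and $h(y)=w'$.*

*Proof.* Orient the edges from $x$ to $y$. Replace each rule by single pops $-\gamma$ followed by single pushes $+\delta$ through fresh states, or by an idle move if both sides are empty. Solutions now correspond to runs of a pushdown system from $(x,w)$ to $(y,w')$.

Write $p\Rightarrow p'$ if there is a run from $(p,\varepsilon)$ to $(p',\varepsilon)$. This is the least preorder that contains the idle moves and relates $p$ to $p'$ whenever $p\xrightarrow{+\gamma}\cdot\Rightarrow\cdot\xrightarrow{-\gamma}p'$. So it is computable in polynomial time.

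A run from $(x,w)$ to $(y,w')$ exists iff we can write $w=u\gamma_1\dots\gamma_i$ and $w'=u\delta_1\dots\delta_j$ and find states with $p_0=p'_0$ and
$$x\Rightarrow p_i,\qquad p_k\xrightarrow{-\gamma_k}\cdot\Rightarrow p_{k-1}\ \ (k\le i),\qquad p'_{k-1}\Rightarrow\cdot\xrightarrow{+\delta_k}p'_k\ \ (k\le j),\qquad p'_j\Rightarrow y.$$
Sufficiency is clear. For necessity, cut the run at a moment when the stack is shortest, and let $u$ be that stack. Cut the first part at the pops of the original letters $\gamma_k$, and the second at the pushes of the letters $\delta_k$ that remain to the end.

The automaton reads pairs of equal letters for $u$, guesses $p_0$, and then keeps the pair $(p_k,p'_k)$ as its state. A blank leaves the corresponding component unchanged. A pair $(p,p')$ is accepting if $x\Rightarrow p$ and $p'\Rightarrow y$. ∎

*Proof of Theorem 11 (i) and (ii).* Let $Z$ consist of the vertices of degree other than 2 in (i), and of all vertices in (ii). The set $Z$ cuts $\mathcal N$ into paths.

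For $x\in Z$, take variables $x_1,\dots,x_m$ over $\Gamma\cup\{\square\}$, and require that only blanks follow a blank. For each path $e$ from $x$ to $y$, take variables $e_1,\dots,e_m$ ranging over the transitions of its automaton. Require that they form an accepting run and that $e_i$ reads $x_i$ and $y_i$. These constraints are unary or binary, and Lemma 12 gives correctness.

In (i), there are fewer than $4\ell$ variables with each index, and constraints only join equal or consecutive indices. This bounds the number of variables and the pathwidth. The vertices of $Z$ and the paths form a tree. When it is rooted at a leaf, each branch has at most $2\eta+3$ nodes, each with $m$ variables. This bounds the treedepth.

In (ii), take a tree decomposition of $\mathcal N$ and replace each vertex by its $m$ variables. For each edge, add a leaf bag with the $3m$ variables of the edge and its ends. ∎

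### 5.2 Ontology depth

The CSP above can have large ladder minors already for $m=2$, because every branching vertex has its own copy of its word. To prove (iii), we store each letter only once.

Let $Q$ be a rooted tree with at most two children per vertex. An *$m$-labelling* gives each vertex $v$ a number $c(v)\in\{0,\dots,m\}$, with 0 at the root. For $1\le i\le m$, cut every vertex $v$ with $c(v)<i$ off its parent. The resulting components are the *$i$-regions*. Regions with different $i$ are regarded as distinct. If $c(v)=|u_e|$ in (1), where $e$ joins $v$ to its parent, then the $i$th letter of the padded words is constant on each $i$-region.

A *host* is a rooted tree $U$, with at most two children per node, in which each node $x$ has a list $\sigma(x)$ of *registers*. The list of a child consists of a prefix *inherited* from the list of its parent, followed by newly introduced registers. Each register is introduced once. So the nodes listing a register form a subtree, and it has the same *position* in all their lists. The *load* of $U$ is $\max_x|\sigma(x)|$.

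An *embedding* is a map $\varphi\colon Q\to U$ that sends the children of each $v$ into the subtrees of distinct children of $\varphi(v)$. The host *accommodates* a labelling if there are an embedding $\varphi$ and an injective assignment of registers to regions such that the register of each region $R$ is listed throughout the smallest subtree containing $\varphi(R)$.

**Theorem 13.** *Given $m\ge1$ and $Q$ with $n$ vertices, one can construct in time polynomial in $n$ and $m$ a host with at most $n^4$ nodes and load at most $m^2(m+1)^2$ that accommodates every $m$-labelling of $Q$.*

We begin with paths. A *strip* for a path $P$ is a sequence of copies of vertices of $P$ with properly nested brackets. It is a host: each pair of brackets is a register, and $\sigma(x)$ lists the brackets around $x$, outermost first.

**Lemma 14.** *Let $P$ be a path with positive vertex weights $w(v)$ and total weight $w(P)$. There is a strip of load at most $m(m+1)$, with at most $w(P)/w(v)$ copies of each $v$, that accommodates every $m$-labelling of every subpath of $P$, each vertex being mapped to one of its copies.*

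*Proof.* Split each nonempty subpath as $I=I'\,z\,I''$, where $z$ is a vertex and $I'$, $I''$ each have at most half the weight of $I$. Empty subpaths get empty strips. First define
$$H_0(I)=I,\qquad H_k(I)=H_k(I')\ [\,H_{k-1}(I)\,]\ H_k(I'').$$
This is a weighted form of the universal trees of Jurdziński and Lazić [17], which are applied to treedepth in [7]. The load of $H_k(I)$ is $k$.

We show by induction that $H_k(I)$ accommodates each $k$-labelling of each subpath $J\subseteq I$. This is clear for $k=0$. If $z\notin J$, then $J$ lies in $I'$ or $I''$. Otherwise, give the displayed brackets to the 1-region $R$ containing $z$. The other regions inside $R$ come from a $(k-1)$-labelling of $R$, so $R$ goes into $H_{k-1}(I)$. The parts of $J$ before and after $R$ share no region with it, and go into $H_k(I')$ and $H_k(I'')$.

Also by induction, $H_k(I)$ has at most $2^kw(I)/w(v)$ copies of $v$. The middle part contributes at most half this number, and so does the one outer part that can contain $v$.

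To remove the factor $2^k$, define
$$G_0(I)=H_m(I),\qquad G_k(I)=[^m\ G_{k-1}(I')\ z\ G_{k-1}(I'')\ ]^m,$$
with $m$ nested pairs of brackets. If $z\in J$, map $z$ to its displayed copy and give these brackets to the $m$ regions containing $z$. Every other region lies in $I'$ or $I''$. So, by induction, $G_k(I)$ accommodates all $m$-labellings of subpaths.

The strip $G_m(P)$ has load at most $m(m+1)$. A vertex $v$ is either displayed as some $z$ in the recursion for $G$, and then has one copy, or it lies in a single $H_m(I)$ with $w(I)\le w(P)/2^m$. In both cases it has at most $w(P)/w(v)$ copies. ∎

To pass from paths to trees, we attach strips to strips. Keeping all inherited registers would make the load logarithmic in $n$. Offering a choice of how many letters to keep at every attachment would multiply the size by $(m+1)^{\log n}$. We therefore group the attachments into layers, and record only how many letters survive from earlier layers. Within a layer, this number can only decrease.

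*Proof of Theorem 13.* At each inner vertex, call one child with a largest subtree *heavy*, and the other child, if any, *light*. This partitions $Q$ into heavy paths. Let $w(v)$ be 1 plus the size of the subtree of the light child of $v$. The *rank* of a heavy path is the number of light edges above it, which is at most $\log_2n$. Its *layer*, and that of its vertices, is $\lfloor\text{rank}/m\rfloor$.

*Construction.* The list of each node is divided into *frames*, numbered from 0. The procedure $\mathrm{Build}(P;F_0,\dots,F_b)$ takes a heavy path and $b+1\le m+1$ frames. It creates fresh copies $S_b,S_{b-1},\dots,S_0$ of the strip for $P$ from Lemma 14 and joins them, in this order, into a path. A node $x$ of $S_j$, with list $\tau(x)$ inside the strip, gets the frames
$$(F_0,\dots,F_{b-1},\,F_b\tau(x))\quad\text{if }j=b,\qquad\qquad(F_0,\dots,F_{j-1},\,\tau(x))\quad\text{if }j<b.$$
Suppose that $x$ is a copy of a vertex whose light child starts the heavy path $P'$. We attach below $x$ the result of a call for $P'$, with the following frames.

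- If $P'$ is in the layer of $P$, the call receives the frames of $x$.
- Otherwise, we pad the frames of $x$ with empty ones up to number $m$ and make frame $m$ empty. The call receives these $m+1$ frames.

The host $U$ is the result of the call for the root path with one empty frame. Each list is a prefix of its parent's list followed by new registers, as required.

*Load.* Only the last frame is ever extended, and it is empty at the start of a layer. So each frame is a concatenation of lists $\tau(x)$ from heavy paths of distinct ranks in one layer, and has length at most $m\cdot m(m+1)$. There are at most $m+1$ frames.

*Size.* Let $P_0,\dots,P_\lambda$ be the heavy paths on the way from the root to $v$, and let $v_k$ be the last vertex of $P_k$ on this way. A copy of $v$ is determined by choosing, for each $k$, the index of a strip and a copy of $v_k$ in that strip. As $w(P_0)=n$ and $w(P_{k+1})<w(v_k)$, the copies can be chosen in at most $\prod_kw(P_k)/w(v_k)\le n$ ways.

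The indices are 0 in layer 0. They are non-increasing within each of the $\lfloor\lambda/m\rfloor$ other layers, which leaves at most $\binom{2m}m\le4^m$ choices per layer. This gives at most $4^\lambda\le n^2$ sequences of indices. Hence each vertex has at most $n^3$ copies.

*Embedding.* Fix a labelling $c$. Let $b(v)$ be the minimum of $c$ over $v$ and its ancestors in the same layer. Then $b$ is 0 in layer 0 and does not increase downwards within a layer.

We embed the heavy paths from the top down. For a heavy path $P$, use the root call or the call attached to the image of the parent of its first vertex. By Lemma 14, embed each subpath $J_j=\{v\in P\mid b(v)=j\}$ in $S_j$, taking as its regions the nonempty intersections of regions with $J_j$. The required strips exist. Indeed, a call that starts a new layer has all of $S_m,\dots,S_0$, and a call attached to $\varphi(p)$ within a layer has $S_{b(p)},\dots,S_0$.

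*Registers.* Let $R$ be an $i$-region with top vertex $r$ on the heavy path $P$, and let $j=b(r)$. Then $j\le c(r)<i$, while $c(v)\ge i$ for all other $v\in R$. So, for $v\in R$,
$$b(v)=j\ \text{ if $v$ is in the layer of $r$},\qquad b(v)>j\ \text{ otherwise.}\tag{2}$$
In particular, $R\cap P\subseteq J_j$. Give $R$ the register of $S_j$ that Lemma 14 assigns to $R\cap P$. This assignment is injective, since it is so within each strip and different strips have different registers. The register lies in frame $j$ along the whole image of $R\cap P$.

Let $P'$ be another heavy path meeting $R$. Then $R\cap P'$ is an initial part of $P'$, and the parent $p$ of its first vertex is in $R$. By induction, the register is in frame $j$ of $\varphi(p)$. As $j<m$, this frame is passed to the call for $P'$.

If $P'$ is in the layer of $r$, then by (2) the first strip of this call is $S_j$ and contains the image of $R\cap P'$. That strip keeps all the registers it receives. Otherwise, by (2), the image lies in the strips with index greater than $j$. These form an initial part of the call's path, and all of them keep frame $j$. In both cases, the register stays in frame $j$ from $\varphi(p)$ to the end of the image of $R\cap P'$. ∎

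*Proof of Theorem 11 (iii).* Root $\mathcal N$. By splitting vertices along edges with the single rule $\varepsilon\to\varepsilon$, we may assume that each vertex has at most two children. Let $U$ be the host of Theorem 13 for this tree $Q$, and let $g$ be its load.

A *token* for a vertex $v$ consists of $v$, a map $\pi\colon\{1,\dots,m\}\to\{1,\dots,g\}$ and, for each edge $e$ at $v$, a rule $\rho_e$ of $e$ and a number $j_e\le m$. The number $j_e$ stands for $|u_e|$, and $\pi(i)$ for the position of the register holding the $i$th letter of $v$. There are $m^{O(m)}|\mathcal N|^{O(1)}$ tokens.

The CSP has a variable over $\Gamma\cup\{\square\}$ for each register, and a variable for each node $x$ of $U$. The value of $x$ is either *idle* or a token with an action. The action either *passes* the token to a child of $x$, or *settles* it and assigns the children of $v$ to distinct children of $x$. The constraints are as follows.

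1. The root of $U$ holds a token for the root of $Q$.
2. If $x$ passes its token to $y$, then $y$ holds the same token.
3. If $x$ settles a token for $v$ and assigns the child $v'$ to $y$, then $y$ holds a token for $v'$. For $e=\{v,v'\}$, the two tokens agree on $\rho_e$, $j_e$ and $\pi(1),\dots,\pi(j_e)$.
4. If $y$ holds a token for $v$, and $e$ joins $v$ to its parent, then the positions $\pi(1),\dots,\pi(j_e)$ lie in the prefix inherited by $y$.
5. If $x$ settles a token for $v$, then the positions $\pi(1),\dots,\pi(m)$ exist in $\sigma(x)$. For each edge $e$ at $v$, the registers in these positions hold $j_e$ letters of $\Gamma$, then the side of $\rho_e$ belonging to $v$, and then blanks.

Given the value of $x$, item 5 restricts each register separately. So all constraints are unary or binary, and the constraint graph consists of $U$ and the edges from each register to the nodes listing it.

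Suppose the CSP is satisfied. Following the tokens from the root by items 1–3, we find for each vertex $v$ a node where its token settles. Let $h(v)$ be the word read there in item 5. By items 3 and 4, the two ends of an edge $e$ read their first $j_e$ letters from the same registers. By item 5, the remaining letters are the two sides of $\rho_e$. So $h$ is a solution.

Conversely, a solution of height at most $m$ defines the $\rho_e$, the $j_e=|u_e|$ and an $m$-labelling, which $U$ accommodates. Write the letter of each region in its register, and fill the unused registers arbitrarily. Let $\pi(i)$ in the token for $v$ be the position of the register of its $i$-region. Pass this token down from just below the image of the parent of $v$ (or from the root of $U$), and settle it at $\varphi(v)$. Leave all other nodes idle. For $i\le j_e$, both ends of $e$ lie in one $i$-region, whose register is listed on the whole path between their images. This gives items 3 and 4, and the other items are immediate.

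It remains to bound the 2-treedepth. Let $B$ be a block of any subgraph of the constraint graph. If $B$ contains no register, it is a vertex or an edge. Otherwise, let $p$ be the least position of a register in $B$. Two distinct registers in position $p$ are separated by an edge of $U$ along which fewer than $p$ entries are inherited. Once the registers in positions below $p$ are removed, this edge is a bridge separating the two. So $B$ contains exactly one register in position $p$, and we delete it. After at most $g$ rounds no registers remain, whence $\mathrm{td}_2\le g+2$. ∎

## 6 Time and Space

**Corollary 15.** *Answering tree-shaped OMQs is W[SAT]-hard in $d$, and W[$i$]-hard in $\ell$ for every $i$, the latter even for $\mathcal T_\star$. Unless the exponential time hypothesis fails, tree-shaped OMQs with the ontology $\mathcal T_\star$ cannot be answered in time $f(\ell)\,n^{o(\ell)}$ for any computable $f$.*

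*Proof.* We express as a CSP that a formula has a satisfying assignment of weight $k$; cf. [7]. Take variables $y_1<\dots<y_k$ for the indices of the true propositional variables, and replace each occurrence of the $j$th propositional variable by $\bigvee_i(y_i=j)$. With gates of fan-in at most two, give each node of the formula a variable holding its truth value and those of its children. Deleting the $y_i$ leaves a tree, so $\mathrm{td}_2\le k+2$ and row (d) applies.

The second claim follows from row (c). For the third, $k$-Clique is a CSP of pathwidth below $k$. By Theorems 6 and 2 and Lemma 5, it reduces in polynomial time to OMQs with $\mathcal T_\star$ and $\ell\le k+2$. Under the hypothesis, it has no $f(k)\,n^{o(k)}$ algorithm [11]. ∎

Call an algorithm *frugal* if it runs in time $n^{f(k)}$ and space $f(k)\,n^{O(1)}$, for a computable $f$. The *slice-wise polynomial space conjecture* [6, 20] says that the XNLP-complete problems have no frugal algorithms.

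**Theorem 16.** *Tree-shaped OMQs of depth at most $d$, for $d\ge1$, can be answered in time $n^{O(d)}$ and space $n^{O(1)}$. The problem in row (c) has a frugal algorithm iff the conjecture fails. If the problem in row (e) has one, the conjecture fails.*

*Proof.* Frugal algorithms transfer along fpt-reductions. So the last two claims follow from Theorem 1 and the fact that treewidth is at most pathwidth.

For the first claim, root $q$ and list its variables as $v_1,\dots,v_s$, children before parents. For $w\in\Delta$, let $X_j(w)$ be the set of those $v_i$ with $i\le j$ whose subquery has a match sending $v_i$ to $w$. By (C2), $X_j(w)$ can be computed in polynomial time from the sets $X_{j-1}$ at $w$ and at its neighbours.

Consider a procedure that receives $w\varrho\in\Delta$, $j$ and $X_j(w)$, and returns $X_j(w\varrho)$. For $i=1,\dots,j$, it calls itself on each $w\varrho\varrho'\in\Delta$ with $i-1$ and $X_{i-1}(w\varrho)$, and then computes $X_i(w\varrho)$. It makes $O(n^2)$ calls and stores polynomially many bits. The nesting of calls is bounded by the depth of $\mathcal T$, which is at most $d$ and, being finite, at most the number of roles.

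The main program runs the same loop for all constants $a$ simultaneously and obtains the sets $X_s(a)$. It then traverses $\Delta$ depth-first, computing $X_s(w\varrho)$ from $X_s(w)$, and accepts if some set contains $v_s$. ∎

Finally, we describe row (d) by machines. Let $\mathrm{XALP}_{\rm pd}$ be the class of parameterised problems accepted by alternating Turing machines with the following resources, for a computable $f$:

- a work tape of $f(k)+O(\log n)$ cells;
- a pushdown of $f(k)\log n$ cells;
- an accepting computation tree of size $f(k)\,n^{O(1)}$ for each accepted input.

With an ordinary tape in place of the pushdown, this defines XALP [5]. The following result, proved in the appendix, completes Theorem 1.

**Theorem 17.** *Answering tree-shaped OMQs, parameterised by the ontology depth, is complete for $\mathrm{XALP}_{\rm pd}$ under fpt-reductions.*

## 7 Conclusions

Up to fpt-reductions, an OWL 2 QL ontology converts leaves into pathwidth. It converts depth into 2-treedepth on tree-shaped CQs, and into treewidth on CQs of treewidth 2. In rows (c) and (e), the reductions in both directions take polynomial time and change the parameter linearly. An algorithm with a sublinear exponent for either OMQ problem would therefore give one for plain CQs of bounded pathwidth or treewidth, and conversely.

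Several questions remain. We do not know whether $\mathrm{XALP}_{\rm pd}$ reduces to XSLP; by Corollary 15, this would make the XSLP-complete problems W[SAT]-hard. We also do not know whether the load $O(m^4)$ in Theorem 13 can be made linear. Finally, it is open which classes of CQs between trees and treewidth 2 admit frugal algorithms with the depth as the parameter.

## A Proof of Theorem 17

By Lemmas 4 and 5, the problem is fpt-equivalent to deciding whether a network that is a tree has a solution of height at most $m$, with parameter $m$. We show that the latter problem is complete.

*Membership.* The machine keeps a vertex and a length counter on its work tape, and the word of that vertex on the pushdown. It guesses the word of the root. It then repeatedly chooses a child universally, chooses a rule existentially and applies it, rejecting if the length exceeds $m$. An accepting computation tree visits each edge once.

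*Hardness.* We need a small tree into which all small computation trees embed; cf. [14]. Let $B_0$ be a single node. Let $B_s$ be a path with positions $1,\dots,2^s$, with a copy of $B_{\min(j+1,s-1)}$ attached at each position whose largest power-of-two divisor is $2^j$. By induction,
$$|B_s|\le2^s+4\cdot16^{s-1}+\sum_{j\le s-3}2^{s-j}16^{j+1}\le16^s.$$

Every tree with at most $2^s$ vertices and at most two children per vertex embeds in $B_s$. To see this, give the vertices $v$ of its top heavy path consecutive intervals of positions, of lengths $w(v)$ as in Theorem 13. The interval of $v$ contains a multiple of $2^j$, for $j=\lfloor\log_2w(v)\rfloor$, and we map $v$ there. The subtree of its light child has at most $2^{\min(j+1,s-1)}$ vertices and embeds by induction.

Now fix a machine and an input. We may assume that each universal state has exactly two moves, which only change the state. Divide the pushdown into blocks of $\lceil\log n\rceil$ cells, and write a configuration as $\#\gamma_1\dots\gamma_j\,z$. Here the $\gamma_i$ are the full blocks, and the letter $z$ records the rest of the configuration. These words have length at most $f(k)+2$, and there are $f'(k)\,n^{O(1)}$ letters, for a computable $f'$. Each move rewrites the last two letters and preserves $\#$.

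Take the least $s$ for which $2^s$ is at least the bound on the tree size. We make $B_s$ into a network. The last letter at a vertex is either *idle* or a letter $z$ with one of the following instructions, which must be executable at that vertex:

- stop, if the configuration is accepting;
- pass the configuration to a specified child;
- make one existential move and pass the result to a specified child;
- send the two successors of a universal configuration to the two children, in a specified order.

The rules of the edge to a child carry out the instruction if it concerns that child. Otherwise they replace the last letter by *idle*. Add a new root, whose edge has the rules that push the initial configuration with an executable instruction.

Following the instructions in any solution gives an accepting computation tree. Conversely, an accepting computation tree within the size bound embeds in $B_s$ and gives a solution of height at most $f(k)+2$. ∎
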